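# A Sharp Entropy Threshold for Choosing Hosmer–Lemeshow Groups from the Fitted Model

Claude

*Autonomous unpublished manuscript*

## Summary

The generalized Hosmer–Lemeshow test forms its groups from the fitted model and then treats them as fixed. Existing theory justifies this when the groups converge to a non-random partition. We ask how freely the groups may be chosen. For a discrete response, the answer is a number of digits. Suppose that the groups are an arbitrary function of the continuous covariates, the ranks of the fitted values, and the first $L$ binary places of the $d$ estimated coefficients. Let $h$ be the conditional entropy of the response in bits. In logistic and Poisson log-linear regression, every such choice gives the correct asymptotic level when $L$ is below $nh/(d-1)$. Above this point, two well-placed cutpoints reject a true model with probability tending to one. For the probit, cauchit and complementary log-log links, the threshold is $nh/d$. The transition has width of order $\sqrt n$, and for logistic regression we find its exact shape. For gamma and inverse Gaussian responses, the exact estimate may be used without restriction.

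*Key Words:* conditional limit theorem, data-dependent partition, entropy, generalized linear model, Hosmer–Lemeshow test

## 1 Introduction

Grouped goodness-of-fit tests compare observed and expected totals within groups of observations. Hosmer and Lemeshow (1980) formed the groups by sorting the fitted values of a logistic regression. Surjanovic, Lockhart and Loughin (2020) extended this idea to other generalized linear models (GLMs). Their generalized Hosmer–Lemeshow (GHL) statistic has a chi-squared limit, provided that the cutpoints converge in probability to constants.

An analyst who has seen the fit may use it more freely. The cutpoints might be moved to the widest gaps between fitted values. The number of groups might be chosen by inspecting those values, or the observations might be clustered on fitted values and covariates together. Such groups need not converge to anything.

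In the normal linear model this causes no difficulty, because residuals and fitted values are independent (Milliken and Graybill, 1970). In logistic regression the same argument cannot work. With a continuous covariate, the sufficient statistic determines every response, as Barber and Janson (2022), among others, point out. Unrestricted use of the fitted model is then unrestricted use of the residuals.

In this paper we locate the boundary between these two situations. The estimate can be used arbitrarily, to exponentially fine precision, without affecting the level. This remains true up to the precision at which the whole response vector can be recovered.

Section 2 gives background and notation. Section 3 describes the result, and Section 4 discusses its scope. The conditions and the Theorem are stated in the Appendix, and the proof is in the Supporting Information.

## 2 Background and Notation

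Chi-squared tests with random cells were studied by Moore and Spruill (1975) and Pollard (1979), and in regression by Andrews (1988). These results restrict the complexity of the cells and require them to converge. The same two requirements appear in the recent work of Delgado and Vainora (2026) and Delgado and Raiola (2026). We impose neither, and restrict only the information from which the groups are computed.

Let $(X_i,Y_i)$, $i=1,\ldots,n$, be independent copies of $(X,Y)$, where $X=(1,Z^\top)^\top\in\mathbb R^d$ and $d\ge2$ is fixed. Write $X^*$ for the design matrix and $\mathbf Y$ for the response vector. Throughout, the GLM is correct, with inverse link $m$, variance function $v$ and parameter $\beta_0$. For $t\in\mathbb R^d$, put

$$\mu_i(t)=m(t^\top X_i),\qquad s_i(t)=v(\mu_i(t))^{1/2},\qquad e_i(t)=\frac{Y_i-\mu_i(t)}{s_i(t)},\qquad a(x;t)=\frac{m'(t^\top x)}{v(m(t^\top x))}\,x .$$

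Let $a_i(t)=a(X_i;t)$ and $w_i(t)=s_i(t)a_i(t)$. The score of a response vector $y$ is

$$U(t;y)=\sum_i a_i(t)\{y_i-\mu_i(t)\}.$$

We write $U(t)=U(t;\mathbf Y)$, and denote the maximum likelihood estimate by $\beta_n$. The hat matrix $H(t)$ projects onto the column space of the matrix with rows $w_i(t)^\top$.

Given a partition of the observations into $G$ groups, let $G^*$ be its $G\times n$ indicator matrix, and define

$$B(t)=\{I_n-H(t)\}\operatorname{diag}(s_i(t))\,G^{*\top}.$$

With $S_n=n^{-1/2}G^*\{\mathbf Y-\mu(\beta_n)\}$ and $\Sigma_n=n^{-1}B(\beta_n)^\top B(\beta_n)$, the GHL statistic is

$$X^2_{\rm GHL}=S_n^\top\Sigma_n^+S_n=|\Pi(\beta_n)e(\beta_n)|^2. \tag{1}$$

Here $|\cdot|$ is the Euclidean norm and $\Pi(t)$ projects onto the range of $B(t)$. The second equality follows from $H(\beta_n)e(\beta_n)=0$. The test rejects when (1) exceeds the upper $\alpha$ point of $\chi^2_\nu$, where $\nu=\operatorname{rank}(\Sigma_n)$.

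## 3 Methods and Results

### 3.1 Grouping Rules

Fix $\bar G\ge3$ and integers $n_{\min}\to\infty$ with $n_{\min}=o(n)$. A partition is *admissible* if it has between 2 and $\bar G$ groups, each with at least $n_{\min}$ members. The groups need not be intervals.

Let $[t]_L=2^{-L}\lfloor2^Lt\rfloor$, coordinatewise, and let $[t]_\infty=t$. An *$L$-digit rule* is any measurable map that returns an admissible partition from three inputs:

- the design $X^*$;
- the ranks of the exact fitted values, with ties broken by index;
- the truncated estimate $[\beta_n]_L$.

The statistic (1) is always computed from the exact $\beta_n$.

### 3.2 The Threshold

For a discrete response with conditional mass function $p(y\mid x)$, let $h$ and $\kappa^2$ be the mean and variance of $-\log_2p(Y\mid X)$. The result is summarized in Table 1.

**Table 1.** Models, degrees of freedom and critical precision. Dispersion parameters are known.

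| Class | Distribution and link | $r$ | $\nu$ | Critical $L$ |
|---|---|---|---|---|
| I | Bernoulli (logit), Poisson (log) | $d-1$ | $G-1$ | $nh/(d-1)$ |
| II | Bernoulli (probit, cauchit, cloglog) | $d$ | $G$ | $nh/d$ |
| III | Gamma (log), inverse Gaussian (log) | $d$ | $G$ | none |

In classes I and II, the type 1 error rate tends to $\alpha$ uniformly over all $L$-digit rules if $(rL-nh)/\sqrt n\to-\infty$. Its supremum tends to one if $(rL-nh)/\sqrt n\to+\infty$. For logistic regression with $\beta_0\neq0$ and $(d-1)L=nh+\Delta\sqrt n+o(\sqrt n)$,

$$\sup_{L\text{-digit rules}}P(\text{reject})\longrightarrow\alpha+(1-\alpha)\Phi(\Delta/\kappa),$$

where $\Phi$ is the standard normal distribution function.

The divisor is $d-1$ for a canonical link because the fitted values add up to the integer $\sum_iY_i$. The late digits of the intercept are therefore determined by those of the slopes.

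### 3.3 Consequences for the Usual Groups

Taking $L=0$ shows that every rule based on the covariates and the ranks of the fitted values is valid. In class I this includes deciles of risk when all true slopes are zero, so that the ordering is pure noise. That case is excluded by condition (C) of Surjanovic et al. (2020). Their rank condition (D)(ii) is also unnecessary here, since $\nu$ is determined for all admissible partitions at once.

For a sense of scale, take logistic regression with five covariates and probabilities near one half, so that $h\approx1$. Three decimal places ($L\approx10$) meet the threshold at $n\approx50$, and 53 binary places meet it at $n\approx265$. Larger samples are on the safe side. These figures only illustrate the asymptotic formula.

### 3.4 Related Results

That a random hash of a discrete sequence becomes invertible at the entropy is a familiar principle in information theory (Slepian and Wolf, 1973). Hayashi (2008) gives Gaussian second-order terms for coding and randomness extraction. Subset sums were used as hash functions by Impagliazzo and Naor (1996). Borgs, Chayes and Pittel (2001) found a transition in the number of digits for integer partitioning, using Fourier second moments. Aggarwal et al. (2021) recover labels from log-loss scores of specially designed predictions. Our proof borrows the second-moment and counting ideas of this literature.

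We also use the randomly perturbed score equation of Tian and Taylor (2018) and Barber and Janson (2022). Lemma 2 follows the classical Fourier approach to conditional limit laws; see Holst (1981) and Lockhart (2012).

Two difficulties are particular to our problem. First, the covariates determine both the hash and the distribution being hashed, and the hash is nonlinear for a noncanonical link. Second, failure to recover $\mathbf Y$ does not imply validity. We must show that none of the exponentially many grouped residuals can be predicted. Lemma 3 deals with both points.

## 4 Discussion

For the models in Table 1, the groups of the GHL test may be chosen after any inspection of the covariates and of a fit reported to fixed precision. No sample splitting or multiplicity adjustment is needed asymptotically. The result gives no protection when the analyst also inspects the responses, or the p-values of other groupings.

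The rule that breaks the test solves a subset-sum problem, and we do not claim that it is computationally efficient. We have not treated discrete covariates, growing $d$, the square root link, the negative binomial family, or zero slopes in classes II and III. For discrete models other than logistic regression, the worst-case size inside the transition window is determined only to within $\alpha$.

## Appendix

**Condition (M).** The model is in Table 1. In classes II and III, at least one slope in $\beta_0$ is nonzero.

**Condition (X).** The vector $Z$ has a bounded, compactly supported density $f$. For some $c,C>0$ and all $\delta\in\mathbb R^{d-1}$,

$$\int|f(z+\delta)-f(z)|\,dz\le C|\delta|^c.$$

This holds, for example, for a Lipschitz density on a bounded convex set.

**Condition (R).** The estimator $\beta_n$ is consistent, and $U(\beta_n)=0$ with probability tending to one.

**Theorem.** *Assume (M), (X) and (R). Fix $\alpha\in(0,1)$, and let $L=L_n$. Suprema are over $L$-digit rules.*

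*(a) With probability tending to one, $\operatorname{rank}(\Sigma_n)=G-(d-r)$ for every admissible partition.*

*(b) In class III, $\sup|P(\text{reject})-\alpha|\to0$, even when $L=\infty$.*

*In classes I and II, let $L$ be finite and suppose that $(rL-nh)/\sqrt n\to\Delta\in[-\infty,\infty]$. If $\kappa=0$, which happens only for logistic regression with $\beta_0=0$, suppose that $\Delta$ is infinite. Put $p^*=\Phi(\Delta/\kappa)$.*

*(c) We have $\limsup_n\sup|P(\text{reject})-\alpha|\le p^*$.*

*(d) There is an $L$-digit rule with $\liminf_nP(\text{reject})\ge p^*$. It cuts the ranked fitted values into at most three intervals, and it does not depend on $\beta_0$ or $f$.*

*(e) For logistic regression, $\sup P(\text{reject})\to\alpha+(1-\alpha)p^*$.*

## Supporting Information: Proof of the Theorem

We first replace the rounded estimate by a slightly more precise randomized one. Lemma 2 gives the conditional law of the residuals when the randomization is relatively coarse, and Lemma 3 shows that finer randomization changes nothing below the threshold. A counting argument then gives the converse. The three lemmas are stated and proved in Section S.7.

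### S.1 Preliminaries

It suffices to treat an arbitrary sequence of rules. Positive constants $c,C$ do not depend on $n$ or the rule, and may change from line to line. We write "whp" for "with probability tending to one". Put $\ell=(\log n)^2$, so that $n^Ce^{-c\ell}\to0$.

For $\omega\in\mathbb R^d$, let $\omega^\circ$ denote its last $r$ coordinates. Write $p_t(y)$ for the likelihood of a response vector $y$ given $X^*$, and $p=p_{\beta_0}$.

Let $\mathcal N$ be a sufficiently small closed ball about $\beta_0$. Let $I=E\{w_1(\beta_0)w_1(\beta_0)^\top\}$, which is positive definite, and let $J(t)=-\partial U(t)/\partial t$. The uniform law of large numbers gives

$$cnI_d\preceq J(t)\preceq CnI_d\ \text{ on }\mathcal N\text{ whp},\qquad \sup_{|t-\beta_0|\le n^{-1/2}\log n}\|J(t)/n-I\|\xrightarrow{p}0. \tag{2}$$

In particular, $\sqrt n(\beta_n-\beta_0)$ is asymptotically $N(0,I^{-1})$.

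We need two nondegeneracy facts. In class II, write $U_y(x;t)=a(x;t)\{y-m(t^\top x)\}$ for $y=0,1$, where $x=(1,z^\top)^\top$.

**(N1)** In class II, if $(\omega,\tilde\omega)\ne0$, then $\omega^\top U_1(x;\beta_0)+\tilde\omega^\top U_0(x;\beta_0)$ is a nonconstant function of $z\in\mathbb R^{d-1}$.

Suppose that it equals a constant $c_0$. Restrict it to a line on which $\eta=\beta_0^\top x$ varies. Then

$$A_1(\eta)\frac{m'}{m}+A_2(\eta)\frac{m'}{1-m}=c_0,$$

where $A_1=\omega^\top x$ and $A_2=-\tilde\omega^\top x$ are affine in $\eta$.

For probit and cloglog, let $\eta\to\infty$. Then $m'/m$ decays faster than any power and $m'/(1-m)\to\infty$. This forces $A_2=0$, then $c_0=0$, and then $A_1=0$. For cauchit, the equation reads $A_1(1-m)+A_2m=c_0\pi(1+\eta^2)m(1-m)$. The same conclusion follows because the arctangent is not algebraic. Every point lies on such a line, so $\omega=\tilde\omega=0$.

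**(N2)** In every class, $\xi^\top a(X;\beta_0)^\circ$ has no atoms when $\xi\neq0$.

It is enough that this analytic function of $z$ be nonconstant. In class I, $a^\circ=z$. In class II, $a=U_1-U_0$, and (N1) applies. In class III, $a$ is a constant multiple of $e^{-\eta}x$ or $e^{-2\eta}x$, and we restrict to lines as before.

### S.2 The Rank of $\Sigma_n$

By (N2) and compactness, there is an $\epsilon>0$ such that every slab of half-width $2\epsilon$ in $\mathbb R^r$ contains $a(X;\beta_0)^\circ$ with probability at most $1/(4\bar G)$. Let $\mathcal E$ be the event that

- every such slab contains at most $n/(2\bar G)$ of the $a_i(\beta_0)^\circ$, and
- $\|n^{-1}\sum_iw_i(\beta_0)w_i(\beta_0)^\top-I\|\le n^{-1/4}$.

This event depends only on $X^*$. It holds whp, because slabs form a Vapnik–Chervonenkis class. Shrink $\mathcal N$ so that $|a_i(t)-a_i(\beta_0)|\le\epsilon$ on it.

Work on $\mathcal E$. Take $t\in\mathcal N$, an admissible partition with labels $g(i)$, and $\gamma\in\mathbb R^G$. For some $\omega\in\mathbb R^d$,

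$$(B\gamma)_i=s_i(\gamma_{g(i)}-\omega^\top a_i)=s_i(\gamma^*_{g(i)}-\omega^{\circ\top}a_i^\circ).$$

Here $\gamma^*=\gamma-\omega_1\mathbf 1$ in class I, and $\gamma^*=\gamma$ otherwise.

By the slab property, the last bracket is at least $\epsilon|\omega^\circ|$ in modulus for at least half of the indices. The $s_i$ are bounded above and below, so $\sqrt n|\omega^\circ|\le C|B\gamma|$. The triangle inequality now gives $\sum_i(\gamma^*_{g(i)})^2\le C|B\gamma|^2$. Hence

$$|\gamma^*|+\|B\gamma\|_\infty\le Cn_{\min}^{-1/2}|B\gamma|. \tag{3}$$

In class I, $B\mathbf 1=0$, so the kernel of $B$ consists exactly of the constant vectors. In the other classes it is trivial. This proves (a).

By (3), the nonzero singular values of $B(t)$ are bounded away from zero, and the kernel does not depend on $t$. Thus, whp and for all admissible partitions,

$$\Pi(t),\ H(t)\text{ and }e(t)\text{ have norms and Lipschitz constants at most }n^C\text{ on }\mathcal N. \tag{4}$$

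### S.3 A Perturbed Estimator

Let $\zeta\in\mathbb R^d$ be independent of the data, with $\zeta^\circ$ standard normal and, in class I, $\zeta_1=0$. For $0<\sigma\le1$, let $T_\sigma$ be the solution in $\mathcal N$ of

$$U(T_\sigma)=\sigma\zeta.$$

If there is no unique solution, let $T_\sigma$ be a fixed boundary point of $\mathcal N$. By (2), a unique solution exists whp, and

$$|T_\sigma-\beta_n|\le\sigma\quad\text{whp}. \tag{5}$$

**Reference measures.** In classes II and III, put $\Omega=\mathbb R^d$ and $\Lambda(dt)=\det(nI)\,dt$. In class I, put $\Omega=[-\pi,\pi]\times\mathbb R^{d-1}$, and give $\mathbb Z\times\mathbb R^{d-1}$ the product of counting and Lebesgue measure. Let $\Lambda$ be the pull-back of this measure under the injective map $t\mapsto X^{*\top}\mu(t)$.

In each case the density of $\sigma\zeta$ is

$$k_\sigma(w)=(2\pi)^{-d}\int_\Omega\exp(i\omega^\top w-\sigma^2|\omega^\circ|^2/2)\,d\omega. \tag{6}$$

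For $1\le M\le\log n$, let $N=\{t:|t-\beta_0|\le M/\sqrt n\}$. Then $\Lambda(N)\le CM^dn^{d/2}$. Define a seminorm and a measure by

$$\|F\|_\Lambda=E\Big[1_{\mathcal E}\int_N|F(X^*,t)|\,\Lambda(dt)\Big],\qquad Q_\sigma(F)=E\Big[1_{\mathcal E}\int_NF(X^*,\mathbf Y,t)\,k_\sigma(U(t))\,\Lambda(dt)\Big].$$

Let $\varphi_n(t)$ be the $N(0,nI)$ density at $nI(t-\beta_0)$, and put

$$\mathcal U(t)=\{u\in\mathbb R^n:|u|\le1,\ \|u\|_\infty\le n_{\min}^{-1/4},\ H(t)u=0\}.$$

In classes I and II, set $\sigma_0=e^{-\sqrt n}$. In class III, $\sigma_0$ may be any sequence in $(0,e^{-\sqrt n}]$. Lemma 2 holds for each fixed $M$. From now on, we let $M\to\infty$ slowly enough that it still holds.

**The law of $T_\sigma$.** Let $P_\sigma$ be the law of $(X^*,\mathbf Y,T_\sigma)$. Given data for which $U$ is injective on $\mathcal N$, the $\Lambda$-density of $T_\sigma$ on $N$ is $k_\sigma(U(t))$ in class I. In the other classes it has the extra factor $|\det J(t)|/\det(nI)$. Since $T_\sigma\in N$ whp, (2) shows that

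$$\text{the positive part of }P_\sigma-Q_\sigma\text{ has mass }o(1). \tag{7}$$

The mass of $Q_{\sigma_0}$ is at most $1+o(1)$. In class I this is immediate. Otherwise it follows from Lemma 2 with $\lambda=0$, since $\int\varphi_n\,d\Lambda=1$. Together with (7), this gives

$$\|P_{\sigma_0}-Q_{\sigma_0}\|_{\rm TV}\to0. \tag{8}$$

**The ranks are determined by $T_\sigma$ when $\sigma\le\sigma_0$.** Let $A$ be the set of points within $3e^{-\sqrt n}$ of one of the hyperplanes $t^\top(X_i-X_j)=0$, $i\ne j$. Then $\Lambda(A\cap N)\le n^Ce^{-\sqrt n}$.

This is clear in classes II and III. In class I, the restriction of $\Lambda$ to $N$ lives on at most $n^C$ surfaces on which $\sum_i\mu_i(t)$ is a fixed integer. Each surface is a graph over the slope vector. In these coordinates, the density of $\Lambda$ is the determinant of a Schur complement of $J(t)$, which is at most $Cn^{d-1}$. The hyperplanes involve only the slopes, so the bound follows.

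By (8) and Lemma 2,

$$P(T_{\sigma_0}\in A)\le\|1_A\varphi_n\|_\Lambda+o(1)\to0.$$

By (5), the vectors $\beta_n$, $T_\sigma$ and $T_{\sigma_0}$ therefore give the same ranks whp.

**The digits are determined by $T_\sigma$ when $\sigma\le2^{-L}e^{-\ell}$.** Let $\delta$ be uniform on $[0,e^{-\ell/2}]$, independently of the data. Replace every $Z_i$ by

$$\{Z_i-(\delta,0,\ldots,0)^\top\}/(1+\delta).$$

Mollifying $f$ at scale $\sqrt\delta$ and using (X) shows that this changes the law of the sample by at most $Cne^{-c\ell}$ in total variation. It multiplies each estimated slope by $1+\delta$, and it adds $\delta$ times the first slope to the intercept. Whp the resulting point is the only root of the new score in $\mathcal N$.

By asymptotic normality, all coordinates of $\beta_n$ exceed $1/n$ in modulus whp. Given such data, each coordinate of the new root is uniform on an interval of length at least $e^{-\ell/2}/n$. It falls within $\sigma$ of $2^{-L}\mathbb Z$ with probability at most $C\sigma(2^L+ne^{\ell/2})\to0$. By the total variation bound, the corresponding probability for $\beta_n$ also tends to zero. Now (5) gives $[T_\sigma]_L=[\beta_n]_L$ whp.

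### S.4 Residuals along Selected Directions

Let $\phi(X^*,t)\in[0,1]$ be measurable. Let $O(X^*,t)$ be a measurable matrix with a fixed number of columns, each belonging to $\mathcal U(t)$. Write $\phi_\sigma$ and $O_\sigma$ for their values at $t=T_\sigma$, and put $W_\sigma=O_\sigma^\top e(T_\sigma)$.

For a fixed vector $\xi$, we have $O\xi=\|\xi\|_1u$ with $u\in\mathcal U(t)$. Thus (8) and Lemma 2, used at $\lambda=i\|\xi\|_1$ and at $\lambda=0$, give

$$E\big[\phi_{\sigma_0}\{\exp(i\xi^\top W_{\sigma_0})-\exp(-|O_{\sigma_0}\xi|^2/2)\}\big]\to0. \tag{9}$$

Now consider classes I and II, with $e^{-Cn}\le\sigma\le\sigma_0$. Define

$$\tau=\sigma^re^{-\ell},\qquad \chi=\frac{\tau}{\tau+p(\mathbf Y)}. \tag{10}$$

The weight $\chi$ removes response vectors that are much more likely than $\tau$. We claim that

$$E[\chi\phi_\sigma\exp(i\xi^\top W_\sigma)]-E[\chi\phi_{\sigma_0}\exp(i\xi^\top W_{\sigma_0})]\to0. \tag{11}$$

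Lemma 3 with $j=0$, together with (8), gives $Q_\sigma(\chi)=E\chi+o(1)=P_\sigma(\chi)+o(1)$. By (7), the measures $\chi P_\sigma$ and $\chi Q_\sigma$ are then $o(1)$ apart in total variation. It therefore suffices to compare $\chi Q_\sigma$ with $\chi Q_{\sigma_0}$.

Put $V=\xi^\top O^\top e(t)$. For fixed $j\ge1$,

$$\Big|e^{iV}-\sum_{l<2j}\frac{(iV)^l}{l!}\Big|\le\frac{V^{2j}}{(2j)!}\le4^{-j}\cosh(2V).$$

By Lemma 3, the two measures give the same integral, up to $o(1)$, to each $\phi V^l$ and to $V^{2j}$. By Lemma 2,

$$Q_{\sigma_0}(\cosh2V)\le\exp(2\|\xi\|_1^2)+o(1).$$

The modulus of the difference in (11) thus has upper limit at most $2\cdot4^{-j}\exp(2\|\xi\|_1^2)$. Letting $j\to\infty$ proves (11).

### S.5 Proof of (b) and (c)

Given a rule, define a partition for each $t$ by applying the rule to $X^*$, the ranks of the $t^\top X_i$, and $[t]_L$. If $\sigma\le\min(\sigma_0,2^{-L}e^{-\ell})$, Section S.3 shows that the partition at $T_\sigma$ is whp the one actually used.

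Fix $G$, and let $\nu=G-(d-r)$. Let $\phi$ indicate that $\mathcal E$ holds and that the partition at $t$ has $G$ groups. When $\phi=1$, let the $\nu$ columns of $O$ be the Gram–Schmidt basis of the range of $B(t)$. Otherwise let $O=0$. By (3), the columns belong to $\mathcal U(t)$ for large $n$. By (1), (4) and (5),

$$\phi_\sigma\,(X^2_{\rm GHL}-|W_\sigma|^2)\xrightarrow{p}0. \tag{12}$$

Pass to a subsequence along which $E\phi_{\sigma_0}$ converges for each $G$. By (9), the $\phi_{\sigma_0}$-weighted law of $W_{\sigma_0}$ converges to $(\lim E\phi_{\sigma_0})\,N(0,I_\nu)$.

Let $R$ indicate rejection by the actual test. Let $R_0$ indicate that $|W_{\sigma_0}|^2$ exceeds its chi-squared critical value, for the $G$ selected at $T_{\sigma_0}$. Summing over $G$ gives $ER_0\to\alpha$.

**Class III.** For finite $L$, take $\sigma=\sigma_0=\min(e^{-\sqrt n},2^{-L}e^{-\ell})$. Then (12) gives $ER\to\alpha$. If $L=\infty$, the partition is a finite-valued function of $(X^*,\beta_n)$. By martingale convergence, it agrees with some finite-digit rule with probability at least $1-1/n$. This proves (b).

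**Classes I and II.** We may assume that $\Delta<\infty$, so that $L=O(n)$. Increasing $L$ enlarges the set of rules, so we may also assume that $L\ge n^{2/3}$. Take $\sigma=2^{-L}e^{-\ell}$.

Along a further subsequence, the $\chi\phi_{\sigma_0}$-weighted law of $W_{\sigma_0}$ converges. Its limit is dominated by $N(0,I_\nu)$, and so gives no mass to spheres. By (11) and Lévy's continuity theorem, the $\chi\phi_\sigma$-weighted law of $W_\sigma$ has the same limit. Using (12) and summing over $G$, we obtain

$$E(\chi R)=E(\chi R_0)+o(1). \tag{13}$$

The subsequence argument applies within any subsequence, so (13) and $ER_0\to\alpha$ hold along the full sequence. It follows that $|ER-\alpha|\le E(1-\chi)+o(1)$.

Finally, put

$$\tau_1=2^{-rL}e^\ell,\qquad\mathcal D=\{p(\mathbf Y)\ge\tau_1\}.$$

Both $-\log_2\tau$ and $-\log_2\tau_1$ equal $rL+O(\ell)$. The variable $-\log_2p(\mathbf Y)$ is a sum of $n$ independent, identically distributed terms with mean $h$ and variance $\kappa^2$. The central limit theorem gives

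$$P(\mathcal D)\to p^*,\qquad E|1-\chi-1_{\mathcal D}|\to0. \tag{14}$$

This proves (c). The first limit in (14) also holds when $\Delta=\infty$.

### S.6 Proof of (d) and (e)

For $\Delta=-\infty$, (d) is trivial and (e) follows from (c). Assume that $\Delta>-\infty$, so that $L\ge cn$.

**Recovering the responses.** Put $t=[\beta_n]_L$ and $\rho=n^22^{-L}$. Call a response vector $y$ *feasible* if $|U(t;y)|\le\rho$. Let $\hat y$ maximize $p_t(y)$ over feasible vectors, with an arbitrary default if there are none. We show that

$$P(\mathcal D,\ \hat y\ne\mathbf Y)\to0. \tag{15}$$

By (2), whp $t\in\mathcal N$, the vector $\mathbf Y$ is feasible, and $p_t(\mathbf Y)\ge p_{\beta_n}(\mathbf Y)/2\ge p(\mathbf Y)/2$. An error then requires a feasible competitor $y'\neq\mathbf Y$ with $p_t(y')\ge p_t(\mathbf Y)$.

*Class I.* A competitor satisfies $|X^{*\top}(y'-\mathbf Y)|\le2\rho$, and hence

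$$\frac{p(y')}{p(\mathbf Y)}=\frac{p_t(y')}{p_t(\mathbf Y)}\exp\{(\beta_0-t)^\top X^{*\top}(y'-\mathbf Y)\}\ge\frac12 .$$

Let $\mathbf Y'$ be a conditionally independent copy of $\mathbf Y$ given $X^*$. The probability in (15) is at most

$$o(1)+\frac2{\tau_1}\sum_iP\big(Y_i'\ne Y_i,\ |X^{*\top}(\mathbf Y'-\mathbf Y)|\le2\rho\big).$$

Fix the other observations and two distinct values of $Y_i$ and $Y_i'$. The event then confines $Z_i$ to a ball of radius $2\rho$. The density $f$ is bounded, and $\sum_y\sup_xp(y\mid x)<\infty$ over the support of $X$. The second term is therefore at most $Cn\rho^{d-1}/\tau_1\le n^Ce^{-\ell}$.

*Class II.* We sum over the at most $C2^{dL}$ grid points $t\in\mathcal N$, treating each as fixed. Let $c_1$ be the exponent in Lemma 1, and fix an integer $q>2d/c_1$. We bound each feasibility indicator by

$$1(|w|\le\rho)\le C\rho^d\int_{\mathbb R^d}\exp(i\omega^\top w-\rho^2|\omega|^2/2)\,d\omega.$$

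The resulting characteristic functions factor over observations.

First, let $y'$ be obtained by flipping $\mathbf Y$ on a fixed nonempty set of fewer than $q$ indices. Apply Lemma 1 to one flipped index and to $q$ unflipped indices. The probability that both vectors are feasible is at most

$$C\rho^{2d}\iint e^{-\rho^2|\omega|^2/2}(1+|\omega|)^{-c_1}(1+|\omega-\tilde\omega|)^{-qc_1}\,d\omega\,d\tilde\omega\le C\rho^{d+c_1}.$$

Summing over sets and grid points gives at most $n^C2^{-c_1L}\to0$.

For the remaining competitors, draw $\mathbf Y'$ from $p_t$, independently of $\mathbf Y$ given $X^*$. Fix $q$ indices. By Lemma 1, the probability that $\mathbf Y$ and $\mathbf Y'$ disagree at all of them and are both feasible is at most

$$C\rho^{2d}\iint(1+|\omega|+|\tilde\omega|)^{-qc_1}\,d\omega\,d\tilde\omega\le C\rho^{2d}.$$

On $\mathcal D$, a competitor has $p_t(y')\ge\tau_1/2$. These competitors therefore contribute at most $C2^{dL}n^q\rho^{2d}/\tau_1\le n^Ce^{-\ell}$. This proves (15).

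**Choosing the cutpoints.** Divide the ranked observations into consecutive blocks of size $n_{\min}$, adding the remainder to the last block. Let $b_j(t)$ be the unit vector proportional to $(s_i(t)1\{i\in\text{block }j\})_i$.

The rule selects the block that maximizes $|b_j^\top e|$, computed from $\hat y$ at $[\beta_n]_L$. Its groups are that block, everything below it and everything above it, with an empty group omitted.

For the selected block, $(I_n-H)b_j$ lies in the range of $B$ and has length at most one. Whp on the event $\hat y=\mathbf Y$, it follows from (1) and (4) that

$$(X^2_{\rm GHL})^{1/2}\ge\max_j|b_j(\beta_n)^\top e(\beta_n)|-o(1).$$

We show that this maximum diverges. Fix $k$, and let $O$ have columns $\{I_n-H(t)\}b_j(t)$, $j\le k$, with blocks formed from the ranks at $t$. On $\mathcal E$ these columns lie in $\mathcal U(t)$ by (3); off $\mathcal E$ take $O=0$. Moreover,

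$$|H(t)b_j|^2\le Cn^{-1}\Big|\sum_ib_{ji}w_i\Big|^2\le Cn_{\min}/n\to0,$$

so $O^\top O\to I_k$ on $\mathcal E$. By (9), (4) and the agreement of ranks, the variables $b_j(\beta_n)^\top e(\beta_n)$, $j\le k$, converge jointly to independent standard normals. Since $k$ is arbitrary, the maximum tends to infinity in probability.

Thus this rule satisfies $E\{1_{\mathcal D}(1-R)\}\to0$, which proves (d).

**The logistic window.** For $\Delta=\infty$, (e) follows from (d). Let $\Delta$ be finite. In logistic regression,

$$\log p(\mathbf Y)=\beta_0^\top X^{*\top}\mathbf Y-\sum_i\log(1+e^{\beta_0^\top X_i}),$$

and $X^{*\top}\mathbf Y=X^{*\top}\mu(T_{\sigma_0})+\sigma_0\zeta$ whp. The weight $\chi$ is a Lipschitz function of $\log p(\mathbf Y)$. It therefore equals a $[0,1]$-valued function of $(X^*,T_{\sigma_0})$, up to $o_P(1)$.

Absorbing this function into $\phi$ in (9) gives $E(\chi R_0)=\alpha E\chi+o(1)$. By (13) and (14), every rule satisfies

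$$ER=\alpha(1-p^*)+E(1_{\mathcal D}R)+o(1).$$

The term $E(1_{\mathcal D}R)$ is at most $p^*+o(1)$, and the rule in (d) attains this bound. This proves (e). ∎

### S.7 Three Lemmas

We use the following form of van der Corput's estimate (Stein, 1993, Chapter VIII, Proposition 5). Let $\psi$ be smooth and supported in the unit ball. Let $g$ be smooth and real, with some partial derivative of order $k\ge1$ at least one in modulus on that ball. Then, for $\lambda>0$,

$$\Big|\int e^{i\lambda g}\psi\Big|\le C\lambda^{-1/k}(\|\psi\|_\infty+\|\nabla\psi\|_1),$$

where $C$ stays bounded while the $C^{k+1}$ norm of $g$ does.

**Lemma 1.** *Let $\Psi(z;t)=z$ in class I, and $\Psi(z;t)=(U_0(x;t),U_1(x;t))$ in class II. Let $\mathcal Z$ be a closed ball containing the unit neighbourhood of the support of $f$. If $\mathcal N$ is small enough, there is a $c_1\in(0,1)$ such that*

$$\big|E[\psi(Z)e^{i\xi^\top\Psi(Z;t)}]\big|\le C\|\psi\|_{C^1(\mathcal Z)}(1+|\xi|)^{-c_1}$$

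*for all $t\in\mathcal N$, all $\xi$ and all smooth $\psi$.*

**Proof.** For a unit vector $\xi_0$, the function $\xi_0^\top\Psi(\cdot;\beta_0)$ is analytic and nonconstant. In class II this is (N1). Hence $\mathcal Z$ is covered by finitely many balls, on each of which some derivative of positive order is bounded away from zero. The same bounds hold for nearby $\xi_0$ and $t$, and finitely many such neighbourhoods cover the unit sphere.

Let $f_\epsilon$ be a mollification of $f$ at scale $\epsilon\le1$. By (X), $\|f-f_\epsilon\|_1\le C\epsilon^c$ and $\|f_\epsilon\|_{C^1}\le C/\epsilon$. For $|\xi|\ge1$, a partition of unity and van der Corput's estimate bound the expectation by

$$C\|\psi\|_{C^1}\big(\epsilon^c+\epsilon^{-1}|\xi|^{-1/k}\big)$$

for a fixed $k$. Take $\epsilon=|\xi|^{-1/(2k)}$. ∎

**Lemma 2.** *With $\sigma_0$ as in Section S.3, and for each fixed $M$,*

$$\Big\|\sup_{u\in\mathcal U(t),\ \lambda\in\mathbb C,\ |\lambda|\le M}\Big|E\big[e^{\lambda u^\top e(t)}k_{\sigma_0}(U(t))\mid X^*\big]-e^{\lambda^2|u|^2/2}\varphi_n(t)\Big|\Big\|_\Lambda\to0.$$

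**Proof.** Constants may now depend on $M$. Since $U(t)=\sum_jw_je_j$, formula (6) writes the conditional expectation as

$$(2\pi)^{-d}\int_\Omega e^{-\sigma_0^2|\omega^\circ|^2/2}\prod_jE(e^{z_je_j}\mid X_j)\,d\omega,\qquad z_j=\lambda u_j+i\omega^\top w_j .$$

We split the integral at $|\omega|=\epsilon$, for a small fixed $\epsilon$.

*Low frequencies.* For $t\in N$, the variable $e_j$ has conditional mean $\bar e_j=w_j^\top(\beta_0-t)+O(n^{-1})$ and variance $1+O(n^{-1/2})$. Its moment generating function is uniformly bounded near zero. Also $\sum_ju_jw_j=0$ and $\|u\|_1\le\sqrt n$. The logarithm of the product is therefore

$$\frac{\lambda^2|u|^2}2+i\omega^\top\sum_jw_j\bar e_j-\frac12\sum_j(\omega^\top w_j)^2+O\big(n^{-1/2}+\|u\|_\infty+\sqrt n|\omega|^2+n|\omega|^3\big).$$

On $\mathcal E$, we have $\sum_jw_jw_j^\top=nI+o(n)$ and $\sum_jw_j\bar e_j=nI(\beta_0-t)+o(\sqrt n)$. The product is bounded by $Ce^{-cn|\omega|^2}$. After rescaling $\omega$ by $\sqrt n$, dominated convergence shows that this part of the integral equals

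$$e^{\lambda^2|u|^2/2}\varphi_n(t)+o(n^{-d/2}),$$

uniformly in $t$, $u$, $\lambda$ and the design. Since $\Lambda(N)\le Cn^{d/2}$, the error is negligible.

*High frequencies.* Put $\psi_j=|E(e^{i\omega^\top a_jY_j}\mid X_j)|$. Then

$$|E(e^{z_je_j}\mid X_j)|\le\psi_j+C|u_j|\le\tfrac12(1+\psi_j)e^{2C|u_j|}.$$

The product is thus at most $e^{C\sqrt n}\prod_j\{(1+\psi_j)/2\}$, a bound that does not involve $u$ or $\lambda$. In class I it does not involve $t$ either, so the randomness of $\Lambda$ causes no difficulty.

In classes I and II, the values 0 and 1 have probabilities bounded below. Hence $\psi_j\le1-c\{1-\cos(\omega^\top a_j)\}$. It follows that $E\psi_j\le1-c$, uniformly over $t\in N$ and $\omega\in\Omega$ with $|\omega|\ge\epsilon$. For large $\omega$ this is Lemma 1. On a compact range it follows from (N2) and continuity, together with $\epsilon\le|\omega_1|\le\pi$ when $\omega^\circ=0$. By independence, the high frequencies contribute at most $n^C\sigma_0^{-r}e^{C\sqrt n-cn}\to0$.

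In class III, the explicit gamma and inverse Gaussian transforms give

$$\psi_j\le1-c\min\{1,(\omega^\top a_j)^2\},\qquad|E(e^{z_je_j}\mid X_j)|\le C(1+|\omega^\top a_j|)^{-c_2}$$

for some $c_2\in(0,1)$. By (X), $P(|\omega^\top a_j|\le x|\omega|)\le Cx$ for $x>0$. The two bounds therefore have expectations at most $1-c$ and $C(1+|\omega|)^{-c_2}$, respectively.

Use the second bound for a fixed number of factors exceeding $d/c_2$, which makes the integral converge. Use the first for the remaining factors. The contribution is at most $n^Ce^{C\sqrt n-cn}$, whatever the value of $\sigma_0$. ∎

**Lemma 3.** *In classes I and II, let $e^{-Cn}\le\sigma\le\sigma_0$ and $M\le\log n$, and define $\chi$ by (10). For each fixed integer $j\ge0$,*

$$\Big\|\sup_{|u|\le1}\Big|E\big[(u^\top e(t))^j\,\chi\,(k_\sigma-k_{\sigma_0})(U(t))\mid X^*\big]\Big|\Big\|_\Lambda\to0.$$

**Proof.** The polynomial $(u^\top e(t))^j$ is a combination of at most $n^C$ monomials $\prod_lY_l^{j_l}$ of degree at most $j$. Its coefficients are bounded by $n^C$, uniformly in $u$ and $t$. It therefore suffices to prove the bound $n^Ce^{-\ell/2}$ with one fixed monomial in place of the polynomial. This removes the supremum.

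By (6), the Fourier multiplier of $k_\sigma-k_{\sigma_0}$ is

$$D(\omega)=e^{-\sigma^2|\omega^\circ|^2/2}-e^{-\sigma_0^2|\omega^\circ|^2/2}.$$

It satisfies $0\le D\le\min(1,\sigma_0^2|\omega^\circ|^2)$ and $\int_\Omega D\le C\sigma^{-r}$. Put $K=\exp(n^{1/4})$. The frequencies with $|\omega^\circ|\le K$ contribute at most $n^CK^{r+2}\sigma_0^2$, which is small enough.

For the other frequencies, we restore the product structure that the weight $\chi$ destroys. The identity $\int e^{i\theta x}\operatorname{sech}(\pi\theta)\,d\theta=\operatorname{sech}(x/2)$ gives

$$p\,\frac{\tau}{\tau+p}=\frac{\sqrt\tau}2\int_{\mathbb R}\tau^{-i\theta}p^{1/2+i\theta}\operatorname{sech}(\pi\theta)\,d\theta .$$

The remaining contribution is consequently at most

$$C\sqrt\tau\int\|A_\theta\|_\Lambda\operatorname{sech}(\pi\theta)\,d\theta, \tag{16}$$

where

$$A_\theta(t)=\int_{\omega\in\Omega,\,|\omega^\circ|>K}D(\omega)\prod_lF_l(\omega)\,d\omega,\qquad F_l(\omega)=\sum_yy^{j_l}p(y\mid X_l)^{1/2+i\theta}e^{i\omega^\top a_l(t)\{y-\mu_l(t)\}} .$$

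The $F_l$ are independent and bounded by a constant. All but at most $j$ of them have $j_l=0$. Since $|A_\theta|\le e^{Cn}$, the range $|\theta|>n^2$ is negligible in (16). For $|\theta|\le n^2$, we show that

$$E\int_N|A_\theta|^2\,d\Lambda\le n^C\sigma^{-r}. \tag{17}$$

*Class I.* The parameter $t$ enters the product only through $\exp\{-i\omega^\top X^{*\top}\mu(t)\}$. Plancherel's identity on $\mathbb Z\times\mathbb R^{d-1}$ bounds the left side of (17) by

$$C\int_{|\omega^\circ|>K}D(\omega)^2\prod_lE|F_l(\omega)|^2\,d\omega .$$

When $j_l=0$, expand $|F_l|^2$ as a sum over pairs $(y,y')$. The diagonal terms add up to exactly one. The other terms have phase $(y-y')\omega^\top X_l$, and the $C^1$ norms of their amplitudes add up to at most $C(1+|\theta|)$. For Poisson responses this uses $p(y\mid x)\le C^y/y!$ on $\mathcal Z$.

By Lemma 1, $E|F_l|^2\le1+Cn^2K^{-c_1}=1+o(1/n)$. The product is therefore bounded, and (17) follows.

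*Class II.* Here $\Lambda$ is non-random, so we may fix $t$. For $j_l=0$, put

$$\Gamma(\omega,\tilde\omega)=E\big[F_l(\omega)\overline{F_l(\tilde\omega)}\big].$$

Its $(y,y')$ term has phase $\omega^\top U_y-\tilde\omega^\top U_{y'}$. The diagonal terms have total modulus at most one. By Lemma 1, they are also at most $C(1+|\omega-\tilde\omega|)^{-c_1}$, and the other terms are at most $Cn^2(1+|\omega|+|\tilde\omega|)^{-c_1}$. Hence, for $|\omega|,|\tilde\omega|>K$,

$$|\Gamma(\omega,\tilde\omega)|\le\min\big\{1+o(1/n),\ Cn^2(1+|\omega-\tilde\omega|)^{-c_1}\big\}.$$

Use the second bound for a fixed number $q>2d/c_1$ of the factors with $j_l=0$, and the first for the rest of them. This gives

$$E|A_\theta(t)|^2\le n^C\iint D(\omega)(1+|\omega-\tilde\omega|)^{-qc_1}\,d\tilde\omega\,d\omega\le n^C\sigma^{-d}.$$

Since $\Lambda(N)\le n^C$, (17) follows.

In both classes, the Cauchy–Schwarz inequality now gives $\|A_\theta\|_\Lambda\le n^C\sigma^{-r/2}$. Thus (16) is at most $n^C(\tau/\sigma^r)^{1/2}=n^Ce^{-\ell/2}$, as required. ∎
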